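\documentclass[12pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\begin{document}

\title[Pinch clusters and thin position]{Pinch clusters and thin position: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Johnson's thin position clustering algorithm rests on the theorem that each local minimum of a strongly irreducible vertex ordering cuts off a pinch cluster. With the definitions as printed, this fails for a graph on six vertices, because a slope can be zero. We give a short direct proof of two corrected statements, both valid for all graphs with non-negative weights. One uses the form of irreducibility that the original argument invokes. The other keeps the printed definitions and excludes certain zero slopes, which can always be shifted away.
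\end{abstract}

\maketitle

\section{Introduction}

Graph clustering looks for sets of vertices that are well connected internally and loosely attached to the rest of a graph. Johnson~\cite{johnson} approached this problem through thin position, a technique from the topology of knots and 3-manifolds~\cite{gabai, st}. His algorithm lists the vertices, measures the boundary of each initial segment, and shifts one vertex at a time until the list is \textit{strongly irreducible}. His main result~\cite[Theorem 4]{johnson} says that each initial segment at which the boundary has a local minimum is then a \textit{pinch cluster}.

The method was developed by Heisterkamp and Johnson~\cite{hj}. The theorem is quoted in an application to protein data~\cite{protein} and used in the extension from lists to trees~\cite{tree}. For a related notion of thin position, Huang, Medici, Murphy, Song, Taylor and Zhang~\cite[Theorem 4.1]{huang} show that no single move improves a local minimum. That conclusion is weaker, since a pinch cluster must also withstand sequences of moves that keep the boundary size constant. The only earlier argument we know for Johnson's theorem is his own.

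The theorem cannot be proved exactly as printed: Example~\ref{counterex} is a counterexample. The definition of reducibility requires a certain slope to be positive, whereas the original proof shows only that it is non-negative. In this paper we prove the full conclusion under either of two corrections. One changes the definition to the inequalities that the original proof obtains. The other leaves the definition alone and assumes that certain slopes are non-zero. This assumption is automatic for generic weights, can be arranged in every graph by further shifts, and excludes no pinch cluster.

The argument in~\cite{johnson} is by contradiction. It splits into cases according to the first vertex deleted, and repeatedly alters the ordering and restarts at a lower level. Here the ordering and the level stay fixed. We put the deleted vertices back in the order in which they are listed, and observe that none of them raises the boundary. The estimate for each returning vertex is the one behind Edmonds' greedy algorithm for submodular functions~\cite{edmonds}. The device of stopping when a tightly knit set first loses a vertex appears in~\cite[Lemma 10]{johnson} and in Morris's work on contagion~\cite{morris}.

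Section~\ref{defsect} recalls pinch clusters and slopes. Section~\ref{orderingsect} gives the counterexample and the two corrections, and Section~\ref{clustersect} proves the theorem. Section~\ref{effectivesect}, which that proof does not use, shows how to remove the zero slopes. No result of~\cite{johnson} is assumed. Definitions and numbering refer to its arXiv version.

\section{Pinch Clusters}
\label{defsect}

Fix a finite graph $G = (V,E)$ with no loops and with non-negative edge weights. For $A \subset V$, write $|\partial A|$ for the total weight of the edges joining $A$ to $V \setminus A$.

\begin{Def}
A set $A$ is \textit{pinch concave} if, however vertices are deleted from $A$ one at a time, the boundary size cannot fall below $|\partial A|$ without first having exceeded $|\partial A|$. It is \textit{pinch convex} if the same holds for adding vertices, that is, if $V \setminus A$ is pinch concave. A set with both properties is a \textit{pinch cluster}.
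\end{Def}

The \textit{slope} of a vertex $v$ with respect to $A$ is
$$s_A(v) = |\partial (A \cup \{v\})| - |\partial (A \setminus \{v\})|.$$
This is the weight joining $v$ to $V \setminus A$ less the weight joining $v$ to $A$. Hence $s_{V \setminus A}(v) = -s_A(v)$, and slopes can only decrease as the set grows:
\begin{equation}
\label{mono}
s_B(v) \leq s_A(v) \quad \text{whenever } A \setminus \{v\} \subset B.
\end{equation}

\section{Orderings}
\label{orderingsect}

An \textit{ordering} $o$ lists the vertices as $v_1,\dots,v_N$. For each \textit{level} $t = 0,\dots,N$, put
$$A_t = \{v_1,\dots,v_t\}, \qquad b_t = |\partial A_t|, \qquad s_{t,p} = s_{A_t}(v_p).$$
We call $b_t$ the \textit{width} at level $t$, and $d_p = b_p - b_{p-1} = s_{p,p}$ the \textit{step} of $v_p$. By~\eqref{mono}, $s_{t,p}$ is non-increasing in $t$. Let $a_{p,q}$ be the weight joining $v_p$ to $v_q$.

A \textit{flat} is a run of consecutive levels of equal width that cannot be extended. It is \textit{minimal} if the widths on both sides of it are larger, and \textit{maximal} if both are smaller. The flats containing $0$ and $N$ have width zero and count as minimal. A \textit{local minimum} is a level in a minimal flat.

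Take two consecutive minimal flats, the first ending at $\ell$ and the second beginning at $r$. Exactly one maximal flat $[i,j]$ lies between them. We call $v_{\ell+1},\dots,v_r$ a \textit{hill}, and the letters $\ell < i \leq j < r$ will always refer to the hill under discussion. Across a hill the width rises and then falls:
\begin{equation}
\label{signs}
d_p \geq 0 \ \ (\ell < p \leq j), \qquad d_p \leq 0 \ \ (i < p \leq r), \qquad d_{j+1},\, d_r < 0.
\end{equation}
A vertex that lies in no hill has step zero.

\begin{Def}[{\cite[Definition 2]{johnson}}]
\label{irreddef}
The maximal flat $[i,j]$ is \textit{weakly reducible} if some $v_p$ in its hill satisfies
\begin{enumerate}
\item[(i)] $p \leq i$, \ $s_{i,p} > 0$ and $s_{i,p} - s_{i,i+1} - 2a_{p,i+1} > 0$, or
\item[(ii)] $p > j$, \ $s_{j,p} < 0$ and $-s_{j,p} + s_{j,j} - 2a_{p,j} > 0$.
\end{enumerate}
An ordering with no weakly reducible maximal flat is \textit{strongly irreducible}.
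\end{Def}

Reversing the ordering replaces the sets $A_t$ by their complements, so it negates slopes and exchanges (i) with (ii). Also $s_{i,p} - 2a_{p,i+1} = s_{i+1,p}$ and $s_{i,i+1} = d_{i+1}$. Thus $o$ is strongly irreducible exactly when no hill of $o$ or of its reverse contains a vertex $v_p$ with
\begin{equation}
\label{red}
p \leq i, \qquad s_{i,p} > 0, \qquad s_{i+1,p} > d_{i+1}. \tag{R}
\end{equation}
This condition is not enough to make the local minima pinch clusters.

\begin{Ex}
\label{counterex}
Let $G$ consist of the $4$-cycle $v_1v_2v_5v_6$ and the pendant edges $v_2v_3$ and $v_5v_4$, all of weight one. Then
$$(b_0,\dots,b_6) = (0,2,3,2,3,2,0).$$
At the maximum $i = j = 2$ the slopes are
$$(s_{2,1},\dots,s_{2,6}) = (0,1,-1,1,1,0).$$
Their signs allow only $p = 2$ in (i) and $p = 3$ in (ii), and in both cases the last expression equals $1 + 1 - 2 = 0$. So this maximum is not weakly reducible. Neither is the one at level $4$, because the automorphism $v_p \mapsto v_{7-p}$ reverses the ordering. Hence the ordering is strongly irreducible, and $3$ is a local minimum. But the sets
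$$A_3 = \{v_1,v_2,v_3\}, \qquad \{v_2,v_3\}, \qquad \{v_3\}$$
have boundary sizes $2$, $2$, $1$. So $A_3$ is not a pinch cluster.
\end{Ex}

The last paragraph of the proof in~\cite{johnson} works at the right end of a maximal flat, and declares it reducible after establishing only
\begin{equation}
\label{redweak}
p \leq j, \qquad s_{j,p} \geq 0, \qquad s_{j+1,p} > d_{j+1}. \tag{R$'$}
\end{equation}
One correction is therefore to use~\eqref{redweak} in place of~\eqref{red}. The other is to keep Definition~\ref{irreddef} and rule out vertices such as $v_1$ in the example.

\begin{Def}
A \textit{tie} is a vertex $v_p$ in a hill with $s_{\ell,p} = 0$ or $s_{r,p} = 0$.
\end{Def}

\section{Finding clusters}
\label{clustersect}

One argument handles both corrections.

\begin{Thm}
\label{mainthm}
Let $o$ be an ordering of $G$ such that either
\begin{enumerate}
\item[(a)] $o$ is strongly irreducible and has no ties, or
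\item[(b)] $o$ is strongly irreducible in the sense of~\eqref{redweak}: no hill of $o$ or of its reverse contains a vertex satisfying~\eqref{redweak}.
\end{enumerate}
Then $A_k$ is a pinch cluster for every local minimum $k$.
\end{Thm}

\begin{proof}
Both hypotheses are preserved by reversal, so it suffices to show that $A_k$ is pinch concave. In each hill put $c = r$ in case (a) and $c = j+1$ in case (b), and call $v_{\ell+1},\dots,v_c$ \textit{anchored}. By~\eqref{signs}, every unanchored vertex $v_p$ has $d_p \leq 0$.

Every anchored vertex $v_p$ has $s_{c,p} < 0$. Indeed, in case (a) this slope is non-zero. If it were positive then $d_p > 0$, so $p \leq i$ and $s_{i,p} \geq s_{i+1,p} > 0 \geq d_{i+1}$, which is~\eqref{red}. In case (b), if it were non-negative then $p \leq j$ and $s_{j,p} \geq s_{j+1,p} \geq 0 > d_{j+1}$, which is~\eqref{redweak}.

Now let $W \subset A_k$ contain at most one anchored vertex. Start from $A_k \setminus W$, put the vertices of $W$ back in increasing order, and apply~\eqref{mono} to each. When an unanchored $v_p$ returns, all of $A_{p-1}$ is present, so the change in boundary size is at most $d_p \leq 0$. When an anchored $v_p$ returns, $v_{p+1},\dots,v_c$ are present as well: they are anchored, hence not in $W$, and $c \leq r \leq k$ because $k$ is a local minimum greater than $\ell$. So the change is at most $s_{c,p} < 0$. Therefore
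$$|\partial (A_k \setminus W)| \geq |\partial A_k|,$$
with strict inequality if $W$ contains an anchored vertex.

Thus, as vertices are deleted from $A_k$, the boundary size is at least $|\partial A_k|$ as long as no anchored vertex has been deleted, and it exceeds $|\partial A_k|$ when the first one is. So $A_k$ is pinch concave.
\end{proof}

Here is what this gives for the hypothesis as printed.

\begin{Coro}
Let $k$ be a local minimum of a strongly irreducible ordering. Then adding or deleting one vertex cannot decrease the boundary size of $A_k$. If there is no vertex whose edges can be split into two classes of equal weight, then $A_k$ is a pinch cluster.
\end{Coro}

\begin{proof}
Even if there are ties, the second paragraph of the proof above gives $s_{r,p} \leq 0$ throughout each hill. So for $p \leq k$ we have $s_{k,p} \leq s_{r,p} \leq 0$ if $v_p$ is in a hill, and $s_{k,p} \leq d_p = 0$ otherwise. This deals with deletion, and reversal deals with addition. Under the last hypothesis no slope is zero, so Theorem~\ref{mainthm}(a) applies.
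\end{proof}

In particular, the printed statement is true for unweighted graphs with all degrees odd. For any graph without isolated vertices, it is true for all weights outside finitely many hyperplanes.

\section{Effectiveness}
\label{effectivesect}

We now show that hypothesis (a) can be reached in every graph. For $p < q$, to \textit{shift $p$ to $q$} is to move $v_p$ to the place just after $v_q$. The only widths that can change are
\begin{equation}
\label{shift}
b'_t = b_{t+1} - s_{t+1,p} \qquad (p \leq t < q).
\end{equation}
Shifts to the left are defined by reversal.

Johnson measures progress by the list $w(o)$ of all the widths, sorted into non-increasing order and compared lexicographically. We use instead the list $w^*(o)$ in which the widths at local minima are replaced by zeros before sorting. (Widths that count only the maxima are used in~\cite{st, huang}.) The first shift below is that of~\cite[Lemma 3]{johnson}. The second extends a move from the proof of~\cite[Theorem 4]{johnson}.

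\begin{Lem}
\label{shiftlem}
If $o$ has a weakly reducible maximal flat or a tie, then a shift within one hill decreases $w^*$. Hence finitely many such shifts turn any ordering into a strongly irreducible ordering without ties.
\end{Lem}

\begin{proof}
Suppose first that~\eqref{red} holds, after reversal if necessary, and shift $p$ to $i+1$. By~\eqref{shift},
$$b'_i = b_i + d_{i+1} - s_{i+1,p} < b_i, \qquad b'_t \leq b_i - s_{i,p} < b_i \quad (p \leq t < i).$$
Only levels in $[\ell,r]$ or in the two adjoining minimal flats can change their contribution to $w^*$. Their widths are at most $b_i$ both before and after the shift. Those of width $b_i$ were all counted in $w^*(o)$, and there are now fewer of them. So $w^*$ decreases.

Now suppose that $o$ is strongly irreducible and has a tie $v_p$. After reversal we may assume $s_{r,p} = 0$, and then $p < r$ by~\eqref{signs}. Put $m = \max(p,j)$. We claim that $s_{m,p} = 0$. Otherwise $s_{m,p} > 0$, so $d_p > 0$, $p \leq i$, $m = j$ and $s_{i,p} > 0$. Moreover $s_{i+1,p} \geq 0 \geq d_{i+1}$, where the first inequality is strict if $i < j$ and the second is strict if $i = j$. This is~\eqref{red}, a contradiction.

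Since $s_{m,p} = s_{r,p}$, we have $a_{p,t} = 0$ for $m < t \leq r$. Shift $p$ to $r$. This makes the step of $v_p$ zero and adds $2a_{p,t}$ to the step of $v_t$ for $p < t \leq r$. So, leaving $v_p$ aside, the vertices $v_{\ell+1},\dots,v_j$ still have non-negative steps, and $v_{j+1},\dots,v_r$ keep their steps. The width therefore still rises from $b_\ell$ to $b_j$ and then falls to $b_r$, which it now reaches at level $r-1$. Thus $r-1$ and all the old local minima are local minima of the new ordering. By~\eqref{shift}, $b'_t \leq b_{t+1}$ for $p \leq t < r-1$. Hence $w^*$ loses the positive entry $b_p$ and no other entry grows.

The last assertion follows because there are finitely many orderings.
\end{proof}

Arguing as in~\cite[Lemma 9]{johnson}, we see that forbidding ties loses no clusters.

\begin{Coro}
A set $A$ is a pinch cluster if and only if $A = A_k$ for a local minimum $k$ of some strongly irreducible ordering without ties.
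\end{Coro}

\begin{proof}
One direction is Theorem~\ref{mainthm}. For the other, let $A$ be a pinch cluster and $k = |A|$, and minimize $w^*$ among the orderings with $A_k = A$. The first change of width on either side of $k$ must be an increase, so $k$ is a local minimum. Shifts within a hill therefore preserve $A_k$, and by Lemma~\ref{shiftlem} the ordering is strongly irreducible and has no ties.
\end{proof}

Finally, Section 3 of~\cite{johnson} states the special case of the printed theorem in which the ordering is \textit{globally thin}, meaning that it minimizes $w$. This case is true even when there are ties. The proof is an uncrossing argument of the kind used for linked decompositions~\cite{thomas}.

\begin{Lem}
If $k$ is a local minimum of a globally thin ordering, then $A_k$ is a pinch cluster.
\end{Lem}

\begin{proof}
Suppose not. After reversal if necessary, there are $u_1,\dots,u_n \in A_k$ whose successive deletion keeps the boundary size at $b_k$ until the last deletion, which leaves a set $B$ with $|\partial B| < b_k$. For $t \leq k$, we can pass from $A_t \cup B$ to $B$ by deleting a subsequence of $u_1,\dots,u_n$. By~\eqref{mono} each has non-negative slope when deleted, so $|\partial (A_t \cup B)| \geq |\partial B|$. The submodular inequality for boundary sizes, which can be checked edge by edge, now gives
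$$|\partial (A_t \cap B)| \leq b_t + |\partial B| - |\partial (A_t \cup B)| \leq b_t.$$

Let $h$ be the level just before the flat containing $k$. It exists because $b_k > 0$, and $b_h > b_k$. The vertices of $A_k$ missing from $A_h \cup B$ have non-positive steps, so putting them back in increasing order shows that $|\partial (A_h \cup B)| \geq b_k > |\partial B|$. Thus $|\partial (A_h \cap B)| < b_h$.

Reorder $A_k$ by listing $B$ in its old order, followed by $u_n,\dots,u_1$. In the list of widths, this replaces each $b_t$ with $1 \leq t \leq k$ by $|\partial (A_t \cap B)|$ if $v_t \in B$, and by $b_k$ otherwise. The entry $b_h$ decreases, and any entry that increases becomes $b_k < b_h$. So $w$ decreases, a contradiction.
\end{proof}

\end{document}
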